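\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\BL}{\mathrm{BL}}

\title[The bandit regret of a policy class]{The Minimax Bandit Regret of Every Policy Class:\\ The Dense and the Sparse Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{regret minimization; contextual bandit; adversarial; sparse; Littlestone dimension}

\begin{document}

\begin{abstract}
We determine the minimax regret of the non-stochastic bandit problem when the benchmark is an arbitrary, possibly infinite, class of policies and the opponent is adaptive. For unrestricted outcomes, the regret after $T$ stages is $\sqrt{D_TT}$ up to a factor of order $\log^{5/2}T$, where $D_T$ is a variant of the Littlestone dimension defined from noiseless label sequences. This factor depends neither on the class nor on the number $d$ of decisions. For $s$-sparse gains, the regret is $\sqrt{LT}+J_T$ up to a factor of order $\sqrt{s}\log^3(dT)$, where $L\leq T$ is the Littlestone dimension and $J_T$ measures the cost of searching for isolated gains. The case $s=1$ is bandit multiclass classification. For sparse losses, there is no such cost. We also show that $d$, $L$ and the bandit Littlestone dimension together determine neither rate.
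\end{abstract}

\maketitle

\section{Introduction}

In the non-stochastic bandit problem \cite{auer}, a decision maker repeatedly picks one of $d$ decisions and learns the outcome of that decision only. Kwon and Perchet \cite{kp} asked how the minimax regret changes when at most $s$ outcomes are nonzero at each stage. With full information, they found different rates for gains and for losses. With bandit feedback, they obtained the rate $\sqrt{sT}$ for losses, up to a logarithm, and left the case of gains open. Bubeck, Cohen and Li \cite{bcl} then proved a bound of order $\sqrt{sT\log d}+d\log T$ which covers gains; see also \cite{nguyen}.

These results compare the decision maker with the best constant decision. In the applications that motivate sparsity, such as advertising and classification, each stage comes with a context, and the natural benchmark is the best policy in a class $\Pi$. Sparsity can then be useless, as shown by Zheng et al.\ \cite{zheng}. For $1$-sparse gains, Erez et al.\ \cite{erez} obtained the rate $\min\{|\Pi|+\sqrt T,\sqrt{dT\log|\Pi|}\}$ up to logarithms. This result, like the tight lower bound of Chase, Ito and Mehalel \cite{chase} for unrestricted outcomes, describes the worst class of a given size. It does not tell us the regret of a given class, nor whether sparsity helps for that class.

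With full information, the regret of every class is known. It is given by the sequential Rademacher complexity \cite{rst}, and for classification it is of order $\sqrt{LT}$, where $L$ is the Littlestone dimension \cite{littlestone,bps,dsbs,alon,ashkezari}. With bandit feedback, the general upper bounds for classification are $\sqrt{dLT}$ \cite{dh} and $\sqrt{\BL\cdot LT}$ \cite{raman}, up to logarithms, where $\BL$ is the bandit Littlestone dimension. They can be loose by a factor polynomial in these dimensions. The upper and lower bounds based on the decision-estimation coefficient \cite{foster} are separated by a factor growing with $\log|\Pi|$, which is at least of the order of the dimension $L$ itself.

We close this gap for adaptive opponents, at both ends of the sparsity range.

\subsection{Summary of Results}

The Littlestone dimension counts the mistakes of an observer who predicts the labels of an unknown policy and sees the past labels. We add a second observer who does not see the labels. Suppose that the first observer makes $F$ mistakes in $n$ steps, on labels to which the second one gives probability at most $1/m$. We let $D_T$ be the supremum of $mF^2/n$ subject to $mn\leq T$. Theorems~\ref{thm:dense-up} and~\ref{thm:dense-low} show that, for every class, the minimax regret with unrestricted outcomes satisfies
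\[
\tfrac1{100}\sqrt{D_TT}\;\leq\; v_T\;\leq\; C(\log T)^{5/2}\sqrt{D_TT}.
\]

For $s$-sparse gains, we define a second quantity $J_T$ from the same two observers. Theorems~\ref{thm:gain-up} and~\ref{thm:gain-low} show that, for every class and $T\geq L$,
\[
c\bigl(\sqrt{LT}+J_T\bigr)\;\leq\; v_T^{g,s}\;\leq\; C\log^3(dT)\bigl(\sqrt{sLT}+J_T\bigr).
\]
For bounded $s$, the price of bandit feedback is therefore the additive term $J_T$. Sparse losses carry no such term (Proposition~\ref{prop:loss}).

Figure~\ref{fig:table} gives the resulting rates for three classes whose classical parameters are all of the same order. The last one shows that regret of order $\sqrt{\BL\cdot T}$ is impossible in general against adaptive opponents. It also separates sparse gains from sparse losses by a factor $\sqrt d$, up to logarithms.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
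\hline
 & Unrestricted outcomes & $1$-sparse gains & $1$-sparse losses\\ \hline
Any class & $\sqrt{D_TT}$ & $\sqrt{LT}+J_T$ & at most $\sqrt{LT}$\\ \hline
$\Pi_1$ & $\sqrt{kT}$ & $\sqrt{kT}$ & at most $\sqrt{kT}$\\
$\Pi_2$ & $k\sqrt{T}$ & $\sqrt{kT}$ & at most $\sqrt{kT}$\\
$\Pi_3$ & $k\sqrt{T}$ & $k\sqrt{T}$ & at most $\sqrt{kT}$\\ \hline
\end{tabular}
\caption{Minimax bandit regret, up to logarithms in $d$ and $T$. The classes $\Pi_1,\Pi_2,\Pi_3$ of Section~\ref{sec:examples} have $d$, $L$ and $\BL$ of order $k$.}
\label{fig:table}
\end{figure}

Our upper bounds start from minimax duality and posterior sampling, as in \cite{aabr,bdkp,russo,ls}. We describe a label sequence by the mistakes of a predictor, an idea of \cite{bps}. We then chain predictors trained on random subsamples, in the spirit of \cite{haussler,alon}. Our lower bounds hide a policy among decoys, as in \cite{ito,chase}, and keep a random quantity fixed until the decision maker inspects it, as in \cite{chase}. The use of a safe decision to make exploration costly comes from \cite{zheng,erez}. The new step in the lower bounds is to select the policy by means of the noise that the decision maker has \emph{not} observed, so that the feedback carries no information about that policy.

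\subsection{General Model and Notation}

Let $d,T\geq2$, let $\X$ be a set of contexts, and let $\Pi$ be a set of at least two maps from $\X$ to $[d]=\{1,\dots,d\}$. At stage $t$, Nature, who knows the past decisions, selects a context $x_t$ and a gain vector $g_t\in[0,1]^d$. The decision maker sees $x_t$, draws $d_t$ from a distribution $q_t$ on $[d]$, and observes $g_t(d_t)$. The regret is
\[
R_T=\max_{\pi\in\Pi}\sum_{t=1}^Tg_t(\pi(x_t))-\sum_{t=1}^Tg_t(d_t).
\]
The minimax regret $v_T$ is the infimum, over strategies of the decision maker, of the supremum of $\E R_T$ over strategies of Nature. We write $v_T^{g,s}$ when each $g_t$ has at most $s$ nonzero coordinates, and $v_T^{\ell,s}$ for the analogous value with $s$-sparse losses. Binary $1$-sparse gains describe multiclass classification in which it may happen that no label is correct.

All three values are nondecreasing in $T$, since Nature can play zero vectors. They at most double when $T$ doubles, since the decision maker can restart. Our upper bounds are nondecreasing in $T$, so we assume in their proofs that $T$ is a power of two.

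The \emph{Littlestone dimension} $L$ is the smallest number of mistakes that a deterministic predictor of $\pi(x_t)$ can guarantee, over all $\pi\in\Pi$ and all context sequences, when each label is revealed after the prediction. The \emph{bandit Littlestone dimension} $\BL$ is the same number when the predictor only learns whether it was right \cite{littlestone,dsbs}.

The letters $c$ and $C$, when used as factors, denote positive universal constants. The symbol $\bot$ is a blank label, at which all outcome vectors and their expectations take the value $0$.

\section{When Outcomes are Unrestricted}

\begin{definition}
A \emph{quiz} of length $n$ is a finitely supported joint law of a policy $\pi\in\Pi$ and of public signals $\xi_i=(x_i,A_i)$, $1\leq i\leq n$, where $x_i\in\X$ and $A_i\subset[d]$. The $i$-th \emph{answer} is $z_i=\pi(x_i)$ if $\pi(x_i)\in A_i$, and $z_i=\bot$ otherwise. For an integer $m\geq1$, the quiz is \emph{$m$-rare} if
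\[
\P(z_i=y\mid\xi_{\leq i})\leq 1/m\qquad\text{for all $i$ and all $y\in[d]$}.
\]
Its \emph{difficulty} is the expected number of mistakes of the best predictor who sees the past answers:
\[
F=\sum_{i=1}^n\E\Bigl[1-\max_{z\in[d]\cup\{\bot\}}\P(z_i=z\mid\xi_{\leq i},z_{<i})\Bigr].
\]
We let $D_T$ be the supremum of $mF^2/n$ over all $m$-rare quizzes of length $n$ with $mn\leq T$.
\end{definition}

Two policies which disagree at some context give $D_T\geq1/4$. For the constant policies, a single question about a uniformly drawn policy gives $D_T\geq\min(d,T)/4$.

\subsection{Matching Strategies}\label{sec:tools}

We first reduce the upper bounds to a Bayesian problem. This subsection applies to sparse outcomes and to losses as well.

Rounding the outcomes down to multiples of $1/T$ preserves sparsity and changes the regret by at most $1$. We assume that this has been done. Suppose that, against every known and finitely supported mixture of pure strategies of Nature, the decision maker can achieve expected regret at most $R$. By the minimax theorem, $R$ can then be guaranteed against any finite set of pure strategies. Behavior strategies form a compact product of simplices, and the expected regret against a pure strategy is a continuous function of finitely many coordinates. By the finite intersection property, a single strategy guarantees $R$ against all strategies of Nature.

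We thus fix such a mixture. Let $\pi^*$ be a best policy in hindsight and $y_t=\pi^*(x_t)$. Let $\G_t$ be the information of the decision maker just before drawing $d_t$, and set
\[
\mu_t=\E[g_t\mid\G_t],\qquad p_t(y)=\P(y_t=y\mid\G_t),\qquad a_t(y)=\E\bigl[g_t(y)\one_{\{y_t=y\}}\mid\G_t\bigr],
\]
and $\bar a_t=\sum_ya_t(y)$. Since Nature is adaptive, $p_t$ and $a_t$ depend on how the decision maker will play later. Posterior sampling therefore requires a fixed point.

\begin{lemma}\label{lm:fixed}
There is a strategy such that $q_t=p_t$ for all $t$. There is also a strategy such that $\bar a_tq_t=a_t$ for all $t$.
\end{lemma}

\begin{proof}
Only finitely many histories $h$ of the decision maker are consistent with the mixture. For such an $h$ and a behavior strategy $q$, define $\E_q[\,\cdot\mid h]$ by conditioning Nature's pure strategy on being consistent with $h$, and continuing the play with $q$. This is polynomial in $q$, and it is the true conditional expectation whenever $h$ has positive probability.

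For $h$ of stage $t$, let $\alpha_q(h,y)=\E_q[W\one_{\{y_t=y\}}\mid h]$, with $W=1$ for the first claim and $W=g_t(y)$ for the second. By Brouwer's theorem, the map
\[
q(h,y)\longmapsto\frac{q(h,y)+\alpha_q(h,y)}{1+\sum_{y'}\alpha_q(h,y')}
\]
has a fixed point. It satisfies $q(h,y)\sum_{y'}\alpha_q(h,y')=\alpha_q(h,y)$.
\end{proof}

The next lemma says that the forecasts $\mu_t$ are accurate along any sequence of decisions which is sampled often enough and has a short description, even if it is chosen in hindsight.

\begin{lemma}\label{lm:calib}
Let $\mathcal U$ be a finite set and $\theta>0$. For each $c\subset\mathcal U$ and each $t$, let $w_t^c$ be a $\G_t$-measurable vector with $0\leq w_t^c\leq\theta q_t$. Let $\hat c$ be an arbitrary random subset of $\mathcal U$, called the code, and set
\[
G=\E\sum_t\langle w_t^{\hat c},g_t\rangle,\qquad M=\E\sum_t\langle w_t^{\hat c},\mu_t\rangle,\qquad I=\E|\hat c|\,\log(|\mathcal U|T^3)+T^{-3}.
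\]
Then $|\sqrt G-\sqrt M|\leq2\sqrt{\theta I}$, and consequently $|G-M|\leq4\sqrt{\theta I\max(G,M)}$. The same holds if the $w_t^c$ also depend on auxiliary variables independent of the play.
\end{lemma}

\begin{proof}
We include the auxiliary variables in all conditionings. The variable
\[
N_t^c=\frac{w_t^c(d_t)\,g_t(d_t)}{\theta\, q_t(d_t)}
\]
lies in $[0,1]$ and is known to the decision maker after stage $t$. Given Nature's pure strategy and the past decisions, its mean is $\langle w_t^c,g_t\rangle/\theta$. For every real $\lambda$ and every $N\in[0,1]$ we have $e^{\lambda N}\leq1+(e^\lambda-1)N$. Hence
\[
Z^c=\exp\sum_t\Bigl(\lambda N_t^c-(e^\lambda-1)\langle w_t^c,g_t\rangle/\theta\Bigr)
\]
has expectation at most $1$. With $\delta=1/(|\mathcal U|T^3)$, Jensen's inequality gives
\[
\E\log\bigl(\delta^{|\hat c|}Z^{\hat c}\bigr)\leq\log\sum_c\delta^{|c|}=|\mathcal U|\log(1+\delta)\leq T^{-3}.
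\]
Writing $u=\E\sum_tN_t^{\hat c}$, we obtain $\lambda u-(e^\lambda-1)G/\theta\leq I$. We bound $\lambda$ from below by $1-e^{-\lambda}$ in the first term and optimize, which yields $(\sqrt u-\sqrt{G/\theta})^2\leq I$.

Given $\G_t$, the mean of $N_t^c$ is $\langle w_t^c,\mu_t\rangle/\theta$. The same argument in this filtration yields $(\sqrt u-\sqrt{M/\theta})^2\leq I$. The triangle inequality concludes the proof.
\end{proof}

In the applications we describe $w^{\hat c}$ and explain how to compute it from the code and the history. Whenever this computation is undefined for some code and history, we set $w_t^c=0$.

\subsection{Upper Bound on the Regret}

\begin{theorem}\label{thm:dense-up}
For every class $\Pi$, we have $v_T\leq C(\log T)^{5/2}\sqrt{D_TT}$.
\end{theorem}

\begin{proof}
Let $\Gamma=\sqrt{D_TT}\geq\sqrt T/2$ and use the strategy with $q_t=p_t$. For a random sequence $u=(u_t)$ in $[d]\cup\{\bot\}$, write
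\[
X(u)=\E\sum_{t=1}^T\bigl(g_t(u_t)-\mu_t(u_t)\bigr).
\]
The expected gain of the decision maker given $\G_t$ is $\langle p_t,\mu_t\rangle=\E[\mu_t(y_t)\mid\G_t]$. Therefore $\E R_T=X((y_t)_t)$.

For $m\in\{1,2,4,\dots,T\}$, let $A_t=\{y:1/(2m)<p_t(y)\leq1/m\}$, where the lower bound is dropped when $m=T$. As $m$ varies, these sets partition $[d]$. Fix $m$, and let $u_t=y_t$ if $y_t\in A_t$, and $u_t=\bot$ otherwise. It suffices to prove that $X(u)\leq C\Gamma(\log T)^{3/2}$.

\smallskip
\emph{Predictors.} For each $b\in\{m,2m,4m,\dots,T\}$, cut the stages into $n=T/b$ consecutive blocks of length $b$. Draw a uniform stage $\tau_i$ in block $i$, independently of everything else. For $t$ in block $i$, let $\hat u_t^b\in A_t\cup\{\bot\}$ be a most likely value of $u_t$ given $\G_t$ and $(\tau_j,u_{\tau_j})_{j<i}$. Let $e_b$ be the expected number of stages with $\hat u_t^b\neq u_t$. The predictions in block $i$ do not depend on $\tau_i$, so the expected number of mistakes at the sampled stages is $e_b/b$.

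The policy $\pi^*$ and the signals $(x_{\tau_i},A_{\tau_i})$ form a quiz of length $n$, with answers $u_{\tau_i}$ and $mn\leq T$. It is $m$-rare by the definition of $A_t$ and the tower property. Its difficulty is at least $e_b/b$, because $\hat u_{\tau_i}^b$ is an optimal prediction based on more information than the quiz provides. The definition of $D_T$ thus gives
\begin{equation}\label{eq:eb}
e_b\leq\Gamma\sqrt{b/m}.
\end{equation}

\smallskip
\emph{Chaining.} By \eqref{eq:eb}, $X(u)-X(\hat u^m)\leq2e_m\leq2\Gamma$. Moreover $X(\hat u^T)=0$, since $\hat u_t^T$ is $\G_t$-measurable. It remains to bound $X(\hat u^b)-X(\hat u^{2b})$ for $m\leq b<T$.

Given the sampled stages, $\hat u_t^b$ can be computed from the history and from the list of pairs $(\tau_i,u_{\tau_i})$ at which $\hat u^b$ is wrong. Indeed, block after block, $u_{\tau_i}$ is either in the list or equal to its prediction. We encode $u_{\tau_i}$ by its rank in $A_{\tau_i}\cup\{\bot\}$, a set with at most $2m\leq T$ elements. The lists for $b$ and $2b$ then form a code in a set $\mathcal U$ of size $2T^2$. By \eqref{eq:eb},
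\[
I=\Bigl(\frac{e_b}{b}+\frac{e_{2b}}{2b}\Bigr)\log(2T^5)+T^{-3}\leq\frac{3\Gamma\log(2T^5)}{\sqrt{mb}}.
\]
Let $w_t$ be the indicator vector of $\hat u_t^b$ when $\hat u_t^b\notin\{\hat u_t^{2b},\bot\}$, and zero otherwise. Then $w_t\leq2mq_t$, and $G$ and $M$ are both at most $e_b+e_{2b}\leq3\Gamma\sqrt{b/m}$. Lemma~\ref{lm:calib} gives
\[
|G-M|\leq4\Gamma\sqrt{18\log(2T^5)}.
\]
The same holds with $b$ and $2b$ exchanged in the definition of $w_t$. The quantity $X(\hat u^b)-X(\hat u^{2b})$ is the difference of these two values of $G-M$. Summing over at most $\log_2T$ values of $b$ completes the proof.
\end{proof}

\subsection{Matching Lower Bound}

Both of our lower bounds reproduce a prescribed law of $(\pi,\xi_1,z_1,\dots,\xi_n,z_n)$ during the play, while keeping the $z_i$ secret. Let $\nu_i$ be the prescribed conditional law of $z_i$ given $(\xi_{\leq i},z_{<i})$. We fix a behavior strategy of the decision maker, and call \emph{view} everything that the decision maker has done or been shown. Nature plays $n$ blocks, and then zero vectors. In block $i$:
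\begin{enumerate}
\item Nature draws $\xi_i$ from its prescribed law given $(\xi_{<i},z_{<i})$, and shows it.
\item Nature plays the context $x_i$ for a number of stages, with outcomes that depend only on $\xi_i$, on the view and on fresh randomness.
\item Nature selects $z_i$ in such a way that its conditional law, given $(\xi_{\leq i},z_{<i})$ and the view at the end of the block, is $\nu_i$.
\end{enumerate}
Finally, $\pi$ is drawn from its prescribed law given all the $\xi_i$ and $z_i$. The regret is at least the regret with respect to this $\pi$.

\begin{lemma}\label{lm:secret}
In this procedure $(\pi,\xi,z)$ has the prescribed law. Given $\xi_{\leq i}$, it is independent of the view at the end of block $i$.
\end{lemma}

\begin{proof}
Let $o_i$ be the part of the view acquired in step (2) of block $i$. The joint law is
\[
\P(\pi\mid\xi,z)\prod_{i=1}^n\P(\xi_i\mid\xi_{<i},z_{<i})\;\P(o_i\mid o_{<i},\xi_{\leq i})\;\nu_i(z_i).
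\]
This is the prescribed law multiplied by $\prod_i\P(o_i\mid o_{<i},\xi_{\leq i})$. Summing over $o_n,\dots,o_{i+1}$ gives both claims.
\end{proof}

\begin{theorem}\label{thm:dense-low}
For every class $\Pi$, we have $v_T\geq\frac1{100}\sqrt{D_TT}$.
\end{theorem}

\begin{proof}
Consider an $m$-rare quiz of length $n$ and difficulty $F$, with $mn\leq T$. Assume first that $m\geq4$. Each block consists of $K=\lfloor T/(n\ell)\rfloor$ periods of $\ell=\lfloor m/4\rfloor$ stages.

\smallskip
\emph{The gains.} At the start of each period of block $i$, every $y\in A_i$ receives an independent uniform sign $\sigma(y)$. At stage $t$, a decision $y\in A_i$ is \emph{closed} if $q_t(y)>2/m$. It is \emph{inspected} if it is played while not closed. Let $\tilde g_t(y)=(1+\sigma(y))/2$ if $y\in A_i$ has not been inspected earlier in the period, and $\tilde g_t(y)=1/2$ in all other cases. The gain $g_t(y)$ is $0$ if $y$ is closed, and $\tilde g_t(y)$ otherwise.

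Signs which have not been inspected have no influence on the view. Given the view, they remain independent and uniform. If $k_t$ decisions are closed, the conditional expected gain of the decision maker is therefore at most $1/2-k_t/m$.

\smallskip
\emph{The answer.} At the end of the block, for $y\in A_i$, let $S(y)$ be the sum of the signs of $y$ over the $U(y)$ periods in which $y$ was never inspected. Let $\varepsilon(y)\in\{-1,0,1\}$ be the sign of $S(y)$, let $\varepsilon(\bot)=0$, and let $\bar\varepsilon=\sum_z\nu_i(z)\varepsilon(z)$. Nature selects $z_i=z$ with probability
\begin{equation}\label{eq:kernel}
\nu_i(z)\Bigl(1+\frac{\varepsilon(z)-\bar\varepsilon}{2}\Bigr),\qquad z\in A_i\cup\{\bot\}.
\end{equation}
These numbers are nonnegative and sum to $1$. Given the view and the past answers, the $S(y)$ are independent and symmetric. So requirement (3) holds, and under the same conditioning
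\begin{equation}\label{eq:steer}
\E\bigl[S(y)\one_{\{z_i=y\}}\bigr]=\tfrac12\nu_i(y)(1-\nu_i(y))\,\E|S(y)|.
\end{equation}

\smallskip
\emph{The regret.} By Lemma~\ref{lm:secret} and $m$-rarity, $\pi(x_i)$ is closed at stage $t$ with probability at most $\E k_t/m$. The expected regret in block $i$ is thus at least $\E\sum_t(\tilde g_t(\pi(x_i))-1/2)$.

For $y\in A_i$, we can write $\sum_t(\tilde g_t(y)-1/2)=\ell S(y)/2+S'(y)$, where $S'(y)$ is determined by the view. Given $\xi_{\leq i}$, the left-hand side and $S(y)$ are centered, hence so is $S'(y)$. By Lemma~\ref{lm:secret}, $\E[S'(y)\one_{\{z_i=y\}}]=0$.

Khintchine's inequality gives $\E|S(y)|\geq\sqrt{U(y)/2}\geq U(y)/\sqrt{2K}$ in \eqref{eq:steer}. Whatever happened before a period, $y$ is inspected during it with probability at most $2\ell/m\leq1/2$. So $U(y)$ has conditional mean at least $K/2$ at the start of the block. Finally, since $\nu_i(\bot)(1-\nu_i(\bot))\leq\sum_{y\in A_i}\nu_i(y)(1-\nu_i(y))$,
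\[
\sum_{y\in A_i}\nu_i(y)(1-\nu_i(y))\geq\frac12\sum_z\nu_i(z)(1-\nu_i(z))\geq\frac12\bigl(1-\max_z\nu_i(z)\bigr).
\]
We sum over the blocks and use $\ell\geq m/8$ and $\ell K\geq T/(2n)$:
\[
\E R_T\geq\frac\ell2\cdot\frac12\cdot\sqrt{\frac K8}\cdot\frac F2\geq\frac{F}{100}\sqrt{\frac{mT}{n}}.
\]

When $m<4$, secrecy is not needed. Take $\ell=1$ and $K=\lfloor T/n\rfloor$, close no decision, and let $S(y)$ be the sum of all $K$ signs of $y$. The decision maker gains $1/2$ per stage in expectation. Under \eqref{eq:kernel} the quiz keeps its law, and \eqref{eq:steer} holds conditionally on the start of the block. This gives $\E R_T\geq\frac F8\sqrt{K/2}\geq\frac F{32}\sqrt{mT/n}$.
\end{proof}

\section{When Outcomes are Sparse Gains}

The preceding opponent rewards many decisions at once. A sparse opponent can afford only a few safe decisions and a few decoys. The next definition keeps track of this budget.

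\begin{definition}
A \emph{search scenario} with positive integer parameters $(n,b)$ is a finitely supported joint law of a policy $\pi\in\Pi$, of public signals $\xi_i=(x_i,r_i,\gamma_i)$ and of answers $z_i\in\{\pi(x_i),\bot\}$, for $1\leq i\leq n$. Here $r_i\in[0,1]$, $\gamma_i\in[0,r_i]^d$ and $\sum_y\gamma_i(y)\leq s$. Writing $B_i=\{y:\gamma_i(y)=r_i\}$, we require that $z_i\notin B_i$ and that, for all $y\in[d]$,
\begin{equation}\label{eq:scenario}
\P(z_i=y\mid\xi_{\leq i},z_{<i})\leq\gamma_i(y)\qquad\text{and}\qquad\P(z_i=y\mid\xi_{\leq i})\leq r_i/b.
\end{equation}
The \emph{value} of the scenario is
\[
b\sum_{i=1}^n\E\Bigl[\one_{\{z_i\neq\bot\}}-12\,r_i\one_{\{\pi(x_i)\notin B_i\}}\Bigr].
\]
We let $J_T$ be the supremum of the values of the scenarios with $nb\leq T$. It depends on $s$, and it is nonnegative since one may take $r_i=0$.
\end{definition}

The decisions in $B_i$ are safe and pay at rate $r_i$. The event $z_i=y$ stands for a hidden gain on $y$, lasting $b$ stages. The first inequality in \eqref{eq:scenario} allows this gain to be disguised as a decoy. The second one makes searching for it unprofitable.

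\subsection{Upper Bound on the Regret}

Let $\Lambda=4\log_2(dT)$. The sequence $(y_t)$ can be computed from the contexts and from the pairs $(t,y_t)$ on which an optimal deterministic predictor is wrong. We call this subset of $[T]\times[d]$ the \emph{Littlestone code}. In Lemma~\ref{lm:calib}, it gives
\begin{equation}\label{eq:code}
I\leq2\Lambda\min(L,T).
\end{equation}

\begin{theorem}\label{thm:gain-up}
For every class $\Pi$ and every $s\in[d]$, we have $v_T^{g,s}\leq C\Lambda^3\bigl(\sqrt{sLT}+J_T\bigr)$.
\end{theorem}

\begin{proof}
We use the strategy with $\bar a_tq_t=a_t$. The conditional expected regret at stage $t$ is
\[
\bar a_t-\langle q_t,\mu_t\rangle=\sum_yf_t(y),\qquad\text{where}\quad f_t(y)=2a_t(y)-q_t(y)\mu_t(y)-\bar a_tp_t(y).
\]
We claim that
\begin{equation}\label{eq:f}
f_t(y)\leq2a_t(y)-\bar a_tp_t(y)\qquad\text{and}\qquad f_t(y)\leq2\bigl(a_t(y)-p_t(y)\mu_t(y)\bigr)_+.
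\end{equation}
The first bound is clear. For the second, drop the arguments and assume $f>0$. Then $\bar a>0$, and with $u=\mu/\bar a$ we have $p<q(2-u)$. The inequality $f\leq2(a-p\mu)$ is equivalent to $p(2u-1)\leq qu$. This is trivial if $u\leq1/2$, and otherwise follows from $(2-u)(2u-1)=u-2(u-1)^2$.

Set $K=48\Lambda$, $\kappa=1/(32K\Lambda)$ and $\beta=K/\kappa$, so that $\beta$ is of order $\Lambda^3$. Define
\[
r_t=\bar a_t/\beta,\qquad\gamma_t(y)=\min(\mu_t(y),r_t),\qquad B_t=\{y:\mu_t(y)\geq r_t\}.
\]
Sparsity gives $\sum_y\gamma_t(y)\leq s$, and in particular $\bar a_t|B_t|\leq\beta s$.

\smallskip
\emph{Step 1: decisions in $B_t$.} Those with $q_t(y)\leq1/(dT)$ contribute at most $2$ in total. For an integer $0\leq j\leq\log_2(dT)$, let $S_t$ be the set of $y\in B_t$ with $2^{-j-1}<q_t(y)\leq2^{-j}$ and $a_t(y)>p_t(y)\mu_t(y)$. Apply Lemma~\ref{lm:calib} with the Littlestone code, $w_t(y)=\one_{\{y=y_t\in S_t\}}$ and $\theta=2^{j+1}$. Here
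\[
M=\E\sum_t\sum_{y\in S_t}p_t(y)\mu_t(y)\;\leq\; G=\E\sum_t\sum_{y\in S_t}a_t(y)\;\leq\;2^{-j}\beta sT,
\]
so $G-M\leq8\sqrt{\beta\Lambda sLT}$. By the second bound in \eqref{eq:f}, the decisions in $B_t$ contribute at most $2+16\Lambda\sqrt{\beta\Lambda sLT}\leq C\Lambda^3\sqrt{sLT}$ to the expected regret.

\smallskip
\emph{Step 2: splitting the other decisions.} Let $A_t^0=\{y\notin B_t:q_t(y)>1/K\}$. For $b\in\{1,2,4,\dots,T\}$, let
\[
A_t^b=\Bigl\{y\notin B_t:\frac1{2Kb}<q_t(y)\leq\frac1{Kb}\Bigr\},
\]
where the lower bound is dropped when $b=T$. Set
\[
H_b=\E\sum_tg_t(y_t)\one_{\{y_t\in A_t^b\}},\qquad P=\E\sum_t\bar a_t\one_{\{y_t\notin B_t\}}.
\]
There are at most $\Lambda$ values of $b$, including $0$. By the first bound in \eqref{eq:f}, the decisions outside $B_t$ contribute at most $\sum_b(2H_b-P/\Lambda)$.

For $b=0$, apply Lemma~\ref{lm:calib} with the Littlestone code, $w_t(y)=\one_{\{y=y_t\in A_t^0\}}$ and $\theta=K$. We have $G=H_0$ and $M\leq P/\beta$, so $H_0\leq2P/\beta+8KI$. By \eqref{eq:code}, $2H_0-P/\Lambda\leq32K\Lambda\sqrt{LT}$.

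It remains to prove that, for each $b\geq1$,
\begin{equation}\label{eq:goal}
2H_b-P/\Lambda\leq4J_T/\kappa+64K.
\end{equation}

\smallskip
\emph{Step 3: extracting a scenario.} Fix $b\geq1$. Using independent coins, let $h_t=y_t$ with probability $g_t(y_t)\one_{\{y_t\in A_t^b\}}$, and $h_t=\bot$ otherwise. Cut the stages into $n=T/b$ blocks of length $b$, and draw an independent uniform stage $\tau_i$ in block $i$.

We define answers $z_i$ recursively. For $t$ in block $i$, let
\[
C_t=\bigl\{y\in A_t^b:\P(h_t=y\mid\G_t,\tau_{<i},z_{<i})>4\mu_t(y)\bigr\}.
\]
If $h_{\tau_i}\in A_{\tau_i}^b\setminus C_{\tau_i}$, we set $z_i=h_{\tau_i}$ with probability $\kappa$, using another independent coin. In all other cases $z_i=\bot$. Write $H_b=H^{\mathrm{in}}+H^{\mathrm{out}}$, where $H^{\mathrm{in}}$ is the expected number of stages with $h_t\in C_t$, and $H^{\mathrm{out}}$ is that with $h_t\in A_t^b\setminus C_t$.

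The policy $\pi^*$, the signals $(x_{\tau_i},r_{\tau_i},\gamma_{\tau_i})$ and the answers $z_i$ form a search scenario. Indeed, on the event $\tau_i=t$ and for $y\in A_t^b$,
\[
\P(z_i=y\mid\G_t,\tau_{\leq i},z_{<i})\leq4\kappa\mu_t(y)\leq\gamma_t(y),\qquad
\P(z_i=y\mid\G_t,\tau_{\leq i})\leq\kappa a_t(y)\leq\frac{\kappa\bar a_t}{Kb}=\frac{r_t}{b}.
\]
These probabilities vanish for the other $y\in[d]$, and \eqref{eq:scenario} follows from the tower property. Since $\tau_i$ is independent of the play and of the $h_t$ and $C_t$ of block $i$, the expected number of nonblank answers is $\kappa H^{\mathrm{out}}/b$, and the value of the scenario is $\kappa H^{\mathrm{out}}-12P/\beta$. Hence
\begin{equation}\label{eq:out}
H^{\mathrm{out}}\leq J_T/\kappa+12P/K.
\end{equation}

\smallskip
\emph{Step 4: the gains in $C_t$.} If $b=T$, there is a single block, and $C_t$ is empty because $a_t\leq\mu_t$. Otherwise, apply Lemma~\ref{lm:calib} with $w_t=\one_{C_t}$, $\theta=2Kb$, the auxiliary variables $\tau_i$, and the code $\{(i,z_i):z_i\neq\bot\}\subset[T]\times[d]$. Then $I\leq\Lambda\kappa H^{\mathrm{out}}/b+T^{-3}$.

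The coin defining $h_t$ is independent of the play and of $C_t$, so $G\geq H^{\mathrm{in}}$. The definition of $C_t$ gives $M\leq H^{\mathrm{in}}/4$. Therefore $\frac12\sqrt{H^{\mathrm{in}}}\leq2\sqrt{2KbI}$, that is,
\[
H^{\mathrm{in}}\leq32KbI\leq H^{\mathrm{out}}+32K.
\]
In both cases, \eqref{eq:out} yields $2H_b\leq4H^{\mathrm{out}}+64K\leq4J_T/\kappa+48P/K+64K$, which is \eqref{eq:goal}.
\end{proof}

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:gain-low}
For every class $\Pi$ and every $s\in[d]$, even with binary gains,
\[
v_T^{g,s}\geq\max\Bigl\{\frac{J_T}{24},\ c\sqrt{\min(L,T)\,T}\Bigr\}.
\]
\end{theorem}

\begin{proof}
The second term is the classical lower bound for classification with full information \cite{bps,dsbs}. For the first, consider a search scenario with $nb\leq T$. We follow the procedure of Lemma~\ref{lm:secret} with blocks of $b$ stages. We describe block $i$ and omit the index from $r_i$, $\gamma_i$, $B_i$ and $\nu_i$.

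\smallskip
\emph{The gains.} Split the decisions outside $B$ into $s$ groups, each of $\gamma$-mass at most $2$, by adding them one at a time to a lightest group. Independently in each group, place a \emph{prize} on at most one decision, choosing $y$ with probability $\gamma(y)/4$. Each group has no prize with probability at least $1/2$.

At every stage, Nature tosses a fair coin. On heads, the gain is $1$ on the decisions which hold a prize and have not been played earlier in the block. On tails, the gain is $1$ on a random subset of $B$ of size at most $s$, containing each element with probability $r$. Such a subset exists because $r|B|\leq s$. All other gains are $0$, so the vector is $s$-sparse. After the stage, we add to the view the coin, the subset, and whether the decision played holds a prize.

Call $y\notin B$ \emph{open} if it has not been played in the block and no prize has been found in its group. Given the view, the groups are independent, and an open $y$ holds a prize with probability $\rho(y)\in[\gamma(y)/4,\gamma(y)/2]$. Playing in $B$ thus earns $r/2$ in expectation. Playing outside $B$ earns at most $r/4$. If $Q$ is the set of decisions outside $B$ played in the block, the expected gain of the decision maker in the block is at most
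\begin{equation}\label{eq:learner}
\E\bigl[br/2-r|Q|/4\bigr].
\end{equation}

\smallskip
\emph{The answer.} At the end of the block, each open $y$ which holds a prize is independently nominated with probability $\nu(y)/(4\rho(y))$. This is at most $1$ by \eqref{eq:scenario}. Given the view and the past answers, each open $y$ is then nominated with probability $\nu(y)/4$. Nominations are exclusive within a group and independent across groups. So an open $y$ is the only nominee with some probability $u(y)\in[3\nu(y)/16,\nu(y)/4]$. Set $u=0$ elsewhere.

If there is exactly one nominee, Nature takes it as $z_i$. Otherwise, Nature draws $z_i$ from the distribution on $[d]\cup\{\bot\}$ proportional to $\nu-u$. Requirement (3) holds.

\smallskip
\emph{The regret.} By Lemma~\ref{lm:secret}, the expected gain of $\pi$ on tails is $\frac b2\E[r\one_{\{\pi(x_i)\in B\}}]$. Let $N$ be the number of heads in the block. When there is exactly one nominee, $\pi$ also gains $N$ on heads. With $p(y)=\P(z_i=y\mid\xi_{\leq i})$, Lemma~\ref{lm:secret} shows that its expected gain on heads is at least
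\[
\frac3{16}\sum_y\E\bigl[\nu(y)N\one_{\{y\text{ open}\}}\bigr]=\frac3{16}\sum_y\E\bigl[p(y)N\one_{\{y\text{ open}\}}\bigr].
\]
For $y\notin B$ we have $N\one_{\{y\text{ open}\}}\geq N\one_{\{\text{no prize in the group of }y\}}-b\one_{\{y\in Q\}}$. Given $\xi_{\leq i}$, the first term on the right has mean at least $b/4$. Since $bp(y)\leq r$, the expected gain on heads is at least
\[
\frac{3b}{64}\,\P(z_i\neq\bot)-\frac3{16}\,\E\bigl[r|Q|\bigr].
\]
Subtracting \eqref{eq:learner}, the expected regret in the block is at least
\[
\frac{3b}{64}\,\P(z_i\neq\bot)-\frac b2\,\E\bigl[r\one_{\{\pi(x_i)\notin B\}}\bigr]\geq\frac b{24}\,\E\Bigl[\one_{\{z_i\neq\bot\}}-12\,r\one_{\{\pi(x_i)\notin B\}}\Bigr].
\]
Summing over the blocks gives the result.
\end{proof}

\section{Gains and Losses Compared}

\subsection{Upper Bound with Sparse Losses}

For losses, no search term appears. This is the analogue of the classical second-order bound for exponential weights, recalled in \cite{bcl}. We include the short proof for our notion of regret.

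\begin{proposition}\label{prop:loss}
For every class $\Pi$ and every $s\in[d]$, we have $v_T^{\ell,s}\leq C\Lambda^{3/2}\sqrt{sLT}$.
\end{proposition}

\begin{proof}
Apply Section~\ref{sec:tools} with the loss vectors $\ell_t$ in place of $g_t$, and take $q_t=p_t$. The expected regret is $\E\sum_t(\mu_t(y_t)-\ell_t(y_t))$. Decisions with $p_t(y)\leq1/(dT)$ contribute at most $1$. For those with $2^{-j-1}<p_t(y)\leq2^{-j}$, use Lemma~\ref{lm:calib} with the Littlestone code and $\theta=2^{j+1}$. Sparsity gives $M\leq2^{-j}sT$. Either $M\leq G$, or $M-G\leq4\sqrt{\theta IM}\leq8\sqrt{\Lambda sLT}$. There are at most $\Lambda$ values of $j$.
\end{proof}

\subsection{Examples}\label{sec:examples}

We first check that the two quantities give back the known worst-case rates.

\begin{proposition}\label{prop:general}
We have $D_T\leq dL\log_2(2dT)$ and $J_T\leq\min(|\Pi|,d|\X|)\log(eT)$.
\end{proposition}

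\begin{proof}
In an $m$-rare quiz, always predicting $\bot$ shows that $F\leq dn/m$. There are at most $(2dT)^L$ Littlestone codes. A plurality vote among those consistent with the past answers shows that $F\leq L\log_2(2dT)$. Multiplying the two bounds proves the first claim.

In a search scenario, let $S_i$ be the set of $y\notin B_i$ with $\P(\pi(x_i)=y\mid\xi_{\leq i})<1/b$. By \eqref{eq:scenario}, each other decision makes a nonpositive contribution to the value. The value is thus at most $b\sum_{x,y}\E[Y_{x,y}\one_{\{\pi(x)=y\}}]$, where
\[
Y_{x,y}=\sum_{i:\,x_i=x,\ y\in S_i}\bigl(\one_{\{z_i=y\}}-2r_i\bigr).
\]
The first inequality in \eqref{eq:scenario} gives $\E e^{Y_{x,y}}\leq1$. By conditioning at the first index of the sum, the event that the sum is nonempty and $\pi(x)=y$ has probability at most $1/b$. Since $Y_{x,y}\leq\log b+e^{Y_{x,y}}/b$, each pair $(x,y)$ contributes at most $\log(eb)$ to the value.

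For the bound with $|\Pi|$, apply the same argument to each $f\in\Pi$, with the event $\{\pi=f\}$ and the sum of $\one_{\{z_i=f(x_i)\}}-2r_i$ over the indices with $f(x_i)\in S_i$.
\end{proof}

For constant policies, Theorem~\ref{thm:gain-up} therefore gives the rate $\sqrt{sT}+d$ of \cite{bcl}. For finite classes and $s=1$, our upper bounds give the rate of \cite{erez}. Both statements are up to logarithms.

We now define the classes of Figure~\ref{fig:table}. Let $k\geq2$, and let the decisions be $0,1,\dots,k$.
\begin{itemize}
\item $\Pi_1$ consists of all policies on $\X=\{0,\dots,k\}$ with $\pi(x)\in\{0,1\}$ for $x\geq1$.
\item $\Pi_2$ consists of the policies $a\one_E$ on $\X=[k]$, with $a\in[k]$ and $E\subset\X$.
\item $\Pi_3$ consists of the policies $a\one_E$ on $\X=\mathbb N$, with $a\in[k]$ and $|E|\leq k$.
\end{itemize}

\begin{proposition}
The three classes satisfy $k\leq L\leq\BL\leq2k$. For $T\geq25k^4$, their minimax regrets are those of Figure~\ref{fig:table}, up to powers of $\log T$.
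\end{proposition}

\begin{proof}
Each class contains all binary patterns on $k$ contexts, so $L\geq k$. For $\Pi_1$, trying the possible labels in turn at each context costs at most $2k$ mistakes. For $\Pi_2$ and $\Pi_3$, predict $0$ at contexts not known to be in $E$, and a value of $a$ not yet refuted at the others. This also costs at most $2k$ mistakes.

By our theorems and Proposition~\ref{prop:general}, all entries of the first two columns lie between $\sqrt{kT}$ and $k\sqrt T$. The third column is Proposition~\ref{prop:loss}. Since $v_T^{g,1}\leq v_T$, the following estimates are enough.

For $\Pi_1$, split the difficulty of a quiz into $F'$, from the contexts $x\geq1$, and $F''$, from the context $0$. Plurality voting and predicting $\bot$ give $F'\leq\min(k,2n/m)$ and $F''\leq\min(\log_2d,dn/m)$. Hence $D_T\leq4k+2d\log_2d$.

For $\Pi_2$, take $n=m=k$, $x_i=i$, $A_i=[k]$, and draw $a$ and $E$ uniformly and independently. Then $F=k/2$, so $D_T\geq k^2/4$. On the other hand, $J_T\leq k(k+1)\log(eT)\leq\sqrt{kT}\log(eT)$.

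For $\Pi_3$, take $n=\lceil5\sqrt T\rceil$, $b=\lfloor T/n\rfloor$ and $x_i=i$. Draw $a$ uniformly. Put $i=1,\dots,n$ in $E$ independently with probability $k/n$, stopping once $k$ elements have been chosen. Let $z_i=a$ if $i\in E$, and $z_i=\bot$ otherwise. Set $r_i=\gamma_i(0)=1/24$, and $\gamma_i(y)=k/n\leq1/(25k)$ for $y\geq1$. Then $B_i=\{0\}$ and $\sum_y\gamma_i(y)\leq1$. Both inequalities in \eqref{eq:scenario} hold, the second because $1/n\leq1/(24b)$. The value is $b\,\E|E|/2$. Since $\E|E|\geq k-\sqrt k/2\geq k/2$ and $b\geq\sqrt T/12$, we obtain $J_T\geq k\sqrt T/48$.
\end{proof}

\subsection{Discussion}

Our upper bounds also hold against oblivious opponents, but the lower bounds in terms of $D_T$ and $J_T$ use adaptivity. We make no claim that they remain valid for oblivious opponents. The strategies come from minimax and fixed-point arguments, and we do not address their computational cost.

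For gains, the bounds match up to logarithms when $s=d$ and when $s$ is bounded. For intermediate $s$ a factor $\sqrt s$ remains, in the term $\sqrt{sLT}$ only. For sparse losses we have proved an upper bound, but not the rate of each class. These two questions remain open.

\end{document}
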